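\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem{remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Law of Extrapolation at the Origin\\ Under the Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide ReLU network extrapolates linearly far from the origin. In the opposite arrangement, the training set is translated to a large distance $t$ and the network is evaluated near the origin. It has been claimed that a two-layer network then becomes quadratic. We determine the limit exactly, under the neural tangent kernel of any depth and for any finite training set. After multiplication by $t$, the predictor is a combination of $d+1$ explicit functions, up to an error of the optimal order $1/t$ relative to the labels. The functions depend only on the depth and the direction of translation, and their coefficients come from an explicit linear system. The estimate covers all derivatives near the origin, is uniform in the labels, the ridge parameter and the training time, and has a weighted form on the whole input space. A nonzero combination of these functions is never a polynomial, so the quadratic claim is false as stated. We also prove that no choice of labels or normalization restores it.
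\end{abstract}

\section{Introduction}

Xu et al.\ \cite{xu} showed that a two-layer ReLU multilayer perceptron (MLP), trained in the \textit{neural tangent kernel} (NTK) regime \cite{jacot}, becomes linear along every ray as the evaluation point leaves the origin. Kim \cite{kim} observed that moving the data away from the evaluation point is a different problem, because the kernel is not translation invariant. Theorem 1 of \cite{kim} asserts that, when the training inputs are translated to infinity, the two-layer predictor converges near the origin to a quadratic function, in the sense that its derivatives of order three and higher vanish.

The nonlinearity noticed in \cite{kim} is real, but it is not quadratic. Take one input dimension and a single training point $t$ with label $t$. The interpolant is a multiple of one kernel function, and as $t\to\infty$ it converges with all derivatives to
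\begin{equation}\label{eq:intro}
\frac1{2\pi}+\frac x2+\frac x\pi\arctan x .
\end{equation}
The fourth derivative of this function at the origin is $-8/\pi$. An improvement of the theorem must therefore identify the correct limit. For more than one point this is a singular perturbation problem: the gram matrix has rank one to leading order, and its next two orders can both affect the leading order of the predictor.

Our Theorem 1 solves this problem for every depth, every finite set of inputs and every direction of translation. It gives the limit in closed form, with a sharp error bound that holds along the entire training trajectory. Theorem 2 shows that polynomial extrapolation of degree two or more cannot occur on any ball, even when the labels are tuned to cancel the leading term. The corollaries show that the curvature of the limit at the origin determines the slopes studied in \cite{xu}, and that training has three time scales. An exact parabola can still appear along a line parallel to the translation, and we give an example.

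Section 2 fixes the setting and Section 3 states the results. The gram matrix is expanded in \S A.1. Lemmas 1 and 2 are proved in \S A.2 and \S A.3 and are combined into Theorem 1 in \S A.4. Lemma 3 and Theorem 2 are proved in \S A.5 and \S A.6, and the consequences are derived in \S A.7.

\section{Preliminaries}

\textbf{Background on NTK:} In the NTK regime, gradient flow on an infinitely wide network is gradient flow in the reproducing kernel Hilbert space (RKHS) of a fixed kernel \cite{jacot}. For a ReLU MLP with $L\ge1$ hidden layers, this kernel is built from the arc-cosine functions \cite{cho}
\[
\kappa_0(\rho)=1-\frac{\arccos\rho}{\pi},\qquad
\kappa_1(\rho)=\rho\,\kappa_0(\rho)+\frac{\sqrt{1-\rho^2}}{\pi}
\]
by the following recursion \cite{jacot}, which we take in the form of \cite[\S2.1]{bietti}:
\begin{equation}\label{eq:rec}
\rho_0(\rho)=k_0(\rho)=\rho,\qquad
\rho_\ell=\kappa_1(\rho_{\ell-1}),\qquad
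k_\ell=\rho_\ell+k_{\ell-1}\,\kappa_0(\rho_{\ell-1}).
\end{equation}
We normalize by $k=k_L/(L+1)$ and put, for nonzero $X,Y\in\R^{d+1}$,
\[
\Theta(X,Y)=|X|\,|Y|\,k\!\left(\frac{X\cdot Y}{|X|\,|Y|}\right),\qquad c=\frac{L}{2\pi}.
\]
For $L=1$ this is the two-layer kernel of \cite{xu,kim}, namely
\[
\Theta(X,Y)=\mathbb E_{w\sim\mathcal N(0,I)}\big[(X\cdot Y+(w\cdot X)(w\cdot Y))\,\mathbb I(w\cdot X\ge0)\,\mathbb I(w\cdot Y\ge0)\big].
\]
As in those papers, the bias enters through the augmented input $\hat x=(x,1)$. A vector of $\R^d$ without a hat is regarded as a vector of $\R^{d+1}$ with last coordinate $0$.

\medskip\noindent
\textbf{Background on Neural Network Extrapolation:} Theorem 1 of \cite{xu} fixes the training set and proves that the slope of the two-layer predictor along a ray $\lambda v$ converges as $\lambda\to\infty$. The limiting slope depends on $v$ and on the data. In \cite{kim} the evaluation point stays bounded and the training set moves. The kernel coefficients then vary with the translation, so one has to control the inverse of an increasingly ill-conditioned gram matrix.

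\medskip\noindent
\textbf{Problem Setup:} Fix distinct points $x_1,\dots,x_n\in\R^d$ and a unit vector $u\in\R^d$, which plays the role of $-v_\varphi$ in \cite{kim}. The training inputs are $x_i+tu$. The label vector $y\in\R^n$ is arbitrary and may depend on $t$. In particular, we may take $y_i=g(x_i+tu)$ for any target $g$. Write
\[
f_\alpha(x)=\sum_{i=1}^n\alpha_i\,\Theta(\hat x,\hat x_i+tu),\qquad
V_t=\{f_\alpha:\alpha\in\R^n\},\qquad
K_{ij}=\Theta(\hat x_i+tu,\hat x_j+tu).
\]
We train from the zero function by gradient flow on $\frac12\sum_i(f(x_i+tu)-y_i)^2+\frac\delta2\|f\|^2_{\mathrm{RKHS}}$, where $\delta\ge0$. At training time $\tau$ the predictor is $f_{NTK}=f_{\alpha(\tau)}$, with
\begin{equation}\label{eq:flow}
\dot\alpha=y-(K+\delta I)\alpha,\qquad\alpha(0)=0 .
\end{equation}
The value $\tau=\infty$ stands for $\alpha=(K+\delta I)^{-1}y$. The setting of \cite{kim} is $L=1$, $\tau=\infty$ and $\delta\to0$.

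\smallskip
\textit{Clarifying the Training Data:} We split every point into its parts along and across $u$:
\[
x=su+p,\qquad p\perp u,\qquad z=(p,1),\qquad r=|z|=\sqrt{1+|p|^2}.
\]
Thus $\hat x=su+z$. The corresponding quantities for $x_i$ are $s_i,p_i,z_i$. A \textit{fiber} is a maximal set of indices with the same $p_i$, so it collects the inputs on one line parallel to $u$. Let $m$ be the number of fibers. For $d\ge2$ and almost every $u$ we have $m=n$, whereas for $d=1$ we always have $m=1$. The fibers give an orthogonal decomposition
\[
\R^n=E_0\oplus E_1\oplus E_2 .
\]
Here $E_0$ is spanned by $\one=(1,\dots,1)$, the space $E_1$ consists of the vectors that are constant on each fiber and have sum zero, and $E_2$ consists of the vectors with sum zero on each fiber. The dimensions are $1$, $m-1$ and $n-m$. The orthogonal projections are $\Pi_0,\Pi_1,\Pi_2$.

\smallskip
\textit{Clarifying the Notation:} We write $\eps=1/t$, $J=\one\one^\top$ and $\xi^{(a)}=\Pi_a\xi$. Unless stated otherwise, the constants $C$, $t_0$ and those in $O(\cdot)$ depend only on $L$, $u$ and $x_1,\dots,x_n$. The space of polynomials on $\R^d$ of degree at most $q$ is $\mathcal P_q$.

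\subsection{Related Work}

The problem, and the idea that the predictor stays nonlinear at the origin, are due to Kim \cite{kim}. Two steps of that paper account for the difference between its conclusion and ours. Its \S A.1 replaces $K$ by a multiple of $t^2J$ before inverting $K+\delta I$, although the discarded terms are larger than $\delta$. Its equations (74)--(75) move derivatives of a Dirac delta onto the coefficients of the predictor, but not onto the Gaussian density in the same integral. We use no result of \cite{kim}. Wu et al.\ \cite{wu} and Ziomek et al.\ \cite{ziomek} study NTK extrapolation for deeper networks and other architectures, with the training set held fixed.

Seen from the origin, the translated inputs form a shrinking cluster of directions. This connects the problem to the \textit{flat limit} of kernel methods, where interpolants of finitely smooth radial kernels converge to polyharmonic splines \cite{song}. The associated spectra and regression estimators are described in \cite{bu,batu,ub}. The first two eigenvalue groups in Remark 1 and the spline in Corollary 1(a) are counterparts of those results, and we borrow from \cite{bu,ub} the idea of scaling the gram matrix block by block. Flat-limit regression describes the fit at points that shrink together with the cluster. Our evaluation points remain at a fixed angle from it, and our cluster can collapse at two different rates.

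The cusp of the deep NTK on the diagonal is known \cite{bietti,chen}, and we rederive the form that we need. Lemma 3 is a standard elimination argument, of the kind behind the least interpolation space of de Boor and Ron \cite{deboor}.

\section{Theoretical Contributions}

\begin{restatable}{remark}{remgram}\label{rem:gram}
For $t\ge t_0$ the gram matrix $K$ is positive definite. It has one eigenvalue of exact order $t^2$, $m-1$ eigenvalues of exact order $t$, and $n-m$ eigenvalues of exact order $1$.
\end{restatable}

\noindent\textit{The Three Scales of the NTK Gram:} In \S A.1 we show that all three scales are captured by a single matrix $M$ that does not depend on $t$. Define
\[
D_{ij}=|p_i-p_j|,\qquad
N_{ij}=\begin{cases}
\dfrac{(p_i-p_j)\cdot(s_ip_i-s_jp_j)}{|p_i-p_j|},&p_i\ne p_j,\\[2ex]
-|z_i|\,|s_i-s_j|,&p_i=p_j,
\end{cases}
\]
and
\[
M=J-cD\Pi_1+cN\Pi_2,\qquad W=t^{-2}\Pi_0+t^{-1}\Pi_1+\Pi_2 .
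\]
The matrix $M$ is block triangular with positive definite diagonal blocks. It drives the \textit{reduced flow}
\begin{equation}\label{eq:reduced}
W\dot\xi=y-(M+\delta W)\xi,\qquad\xi(0)=0,
\end{equation}
whose limit is $\xi(\infty)=(M+\delta W)^{-1}y$. For the fully trained network without ridge, this is simply $\xi=M^{-1}y$. To any $\xi\in\R^n$ we attach two moments,
\begin{equation}\label{eq:moments}
A=\sum_{i=1}^n\xi_i\in\R,\qquad
B=\sum_{i=1}^n\big(\xi^{(1)}_i-s_i\,\xi^{(2)}_i\big)z_i\in u^\perp\subset\R^{d+1},
\end{equation}
and the \textit{profile}
\begin{equation}\label{eq:profile}
F_\xi(x)=A\,\Phi(x)+(B\cdot\hat x)\,\Psi(x),\qquad
\Phi(x)=|\hat x|\,k\!\left(\frac{s}{|\hat x|}\right),\qquad
\Psi(x)=k'\!\left(\frac{s}{|\hat x|}\right).
\end{equation}
The functions $\Phi$ and $\Psi$ depend only on $L$ and $u$. For the two-layer network they are
\begin{equation}\label{eq:twolayer}
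\Phi=\frac{r}{2\pi}+\frac s2+\frac s\pi\arctan\frac sr,\qquad
\Psi=\frac12+\frac{s}{2\pi r}+\frac1\pi\arctan\frac sr .
\end{equation}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Fix $L\ge1$, a unit vector $u\in\R^d$ and distinct inputs $x_1,\dots,x_n\in\R^d$. There are $C$ and $t_0$ such that for all $t\ge t_0$, $y\in\R^n$, $\delta\ge0$ and $\tau\in[0,\infty]$, the solution $\xi=\xi(\tau)$ of \eqref{eq:reduced} satisfies $|\xi|\le C|y|$ and
\[
\big|\,t\,f_{NTK}(x)-F_\xi(x)\,\big|\le C\,\frac{|y|}{t}\cdot\frac{1+|x|^2}{\sqrt{1+|p|^2}}
\qquad\text{for every }x\in\R^d .
\]
For every closed ball $\Omega$ and every $j\ge0$, also
\[
\|t\,f_{NTK}-F_\xi\|_{C^j(\Omega)}\le C\,\frac{|y|}{t},
\]
where $C$ and $t_0$ may now depend on $\Omega$ and $j$. The order $1/t$ cannot be improved in general.
\end{restatable}

\noindent\textit{Theorem 1 Proof Sketch:} We change variables from $\alpha$ to
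\[
\tilde\xi=W^{-1}R\alpha,\qquad R=\diag(1+s_i/t).
\]
In these variables, \eqref{eq:flow} is a perturbation of \eqref{eq:reduced} of size $1/t$. The triangular structure of $M$ makes the reduced flow stable however far apart its time scales are, which gives Lemma 1. Lemma 2 expands the kernel in its second argument around $u$. The three components of $\tilde\xi$ enter the predictor with weights $1$, $t$ and $t^2$. The cancellations that define $E_1$ and $E_2$ offset these weights and leave exactly the moments \eqref{eq:moments}.

\begin{restatable}{lemma}{lemflow}\label{lem:flow}
Let $\alpha$ solve \eqref{eq:flow}, let $\tilde\xi=W^{-1}R\alpha$, and let $\xi$ solve \eqref{eq:reduced}. For all $t\ge t_0$, $\delta\ge0$ and $\tau\in[0,\infty]$,
\[
|\xi(\tau)|\le C|y|,\qquad|\tilde\xi(\tau)-\xi(\tau)|\le C|y|/t .
\]
\end{restatable}

\begin{restatable}{lemma}{lemmom}\label{lem:mom}
Let $t\ge t_0$, let $\alpha\in\R^n$ be arbitrary, and put $\tilde\xi=W^{-1}R\alpha$. Then
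\[
|t\,f_\alpha(x)-F_{\tilde\xi}(x)|\le C\,\frac{|\tilde\xi|}{t}\cdot\frac{|\hat x|^2}{r}\qquad\text{for every }x\in\R^d .
\]
Also $\|t\,f_\alpha-F_{\tilde\xi}\|_{C^j(\Omega)}\le C|\tilde\xi|/t$, with $C$ and $t_0$ depending in addition on the closed ball $\Omega$ and on $j$.
\end{restatable}

Theorem 1 leaves open whether special labels, for which $A$ and $B$ vanish, could produce a quadratic on a smaller scale. The next theorem excludes this. Parts (b) and (c) concern all of $V_t$, so they cover every target, ridge parameter, stopping time and normalization.

\begin{restatable}{theorem}{thmrigid}\label{thm:rigid}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] If $(A,B)\ne(0,0)$, the profile \eqref{eq:profile} does not agree with a polynomial on any nonempty open set. If in addition $d\ge2$, it has a nonzero partial derivative of order three or four at the origin.
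\item[(b)] Let $q\ge2$. Let $\Omega$ be a closed ball of positive radius, or a closed segment of positive length that is not parallel to $u$. There are $c_*,t_*>0$, depending also on $q$ and $\Omega$, such that
\[
\dist_{L^2(\Omega)}(f,\mathcal P_q)\ge c_*\dist_{L^2(\Omega)}(f,\mathcal P_1)
\qquad\text{for all }t\ge t_*\text{ and }f\in V_t .
\]
\item[(c)] Let $t_j\to\infty$ and $f_j\in V_{t_j}$. If each partial derivative of $f_j$ of order at least three tends to zero at the origin, then so does the Hessian of $f_j$.
\end{enumerate}
\end{restatable}

\noindent\textit{Theorem 2 Proof Sketch:} By Lemma 3, every normalized limit of predictors is a finite combination of derivatives of $\Theta(\hat x,\cdot)$ at $u$. Such a function is analytic. By homogeneity it grows at most linearly along each line that is not parallel to $u$. It can therefore be a polynomial only if it is affine, and compactness gives (b) and (c). For (a), we also exclude affine profiles by expanding the kernel at antipodal inputs.

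\begin{restatable}{lemma}{lemlimit}\label{lem:limit}
Let finitely many functions $h_i(\eps)$, with values in a real Hilbert space, be given by convergent power series near $\eps=0$. Let $\mathcal E$ be the set of finite linear combinations of their Taylor coefficients. If $0\ne\eps_j\to0$, then every bounded sequence $\phi_j\in\operatorname{span}_i h_i(\eps_j)$ has a subsequence that converges in norm to an element of $\mathcal E$.
\end{restatable}

We now draw the consequences of Theorem 1. The first one evaluates the moments in the two basic geometries.

\begin{corollary}\label{cor:explicit}
Let $\delta=0$ and $\tau=\infty$.
\begin{enumerate}
\item[(a)] Suppose the $p_i$ are distinct. There is a unique spline $S(p)=w_0+\sum_{j=1}^nw_j|p-p_j|$ with $\sum_{j=1}^nw_j=0$ and $S(p_i)=y_i$ for all $i$. The moments are
\[
A=w_0,\qquad B=-\frac{2\pi}{L}\sum_{j=1}^nw_jp_j .
\]
\item[(b)] Suppose the $p_i$ are all equal, as they are when $d=1$, and $s_1<\dots<s_n$. Then only the two extreme labels affect the profile:
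\[
A=\frac{y_1+y_n}{2},\qquad B=\frac\pi L\,(y_1-y_n)\,\frac{z_1}{|z_1|}.
\]
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:poly}
Let $y_i=g(x_i+tu)$, where $g$ is a polynomial of degree $q$ with leading homogeneous part $g_q$. For $\tau=\infty$ and fixed $\delta\ge0$,
\[
t^{1-q}f_{NTK}=g_q(u)\,\Phi+O(1/t)
\]
in every $C^j(\Omega)$, with a constant depending also on $g$, $\delta$, $\Omega$ and $j$. The limit does not depend on the training inputs.
\end{corollary}

For example, take $L=1$ and $g(x)=u\cdot x$. For every training set, $f_{NTK}$ converges to
\[
\Phi(x)=\frac1{2\pi}+\frac s2+\frac{s^2}{\pi}+\frac{|p|^2}{4\pi}+O(|x|^4).
\]
The limit has a nonzero quadratic term, as \cite{kim} anticipated, and no cubic term. On the axis $\R u$, however, it is the function \eqref{eq:intro}, which contradicts Theorem 1 of \cite{kim}.

Because our bound holds on all of $\R^d$, it also links the origin to the far regime of \cite{xu}.

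\begin{corollary}\label{cor:far}
Let $d\ge2$. For every unit vector $v\ne\pm u$ in $\R^d$,
\[
t\lim_{\lambda\to\infty}\frac{f_{NTK}(\lambda v)}{\lambda}
=A\,k(u\cdot v)+(B\cdot v)\,k'(u\cdot v)+O\!\left(\frac{|y|}{t\sqrt{1-(u\cdot v)^2}}\right).
\]
The main term is determined by the Hessian of the profile at the origin. Indeed, $k(0)$ and $k''(0)$ are positive, and for every unit vector $e\perp u$ in $\R^d$,
\[
\partial_e^2F_\xi(0)=k(0)\,A,\qquad\partial_e\partial_uF_\xi(0)=k''(0)\,B\cdot e .
\]
\end{corollary}

\begin{corollary}\label{cor:stages}
Fix $y$, let $\delta=0$, and let $\tau$ depend on $t$. As $t\to\infty$, the function $t\,f_{NTK}$ converges in every $C^j(\Omega)$ to the profile with the following moments.
\begin{enumerate}
\item[(a)] If $t^{-2}\ll\tau\ll t^{-1}$, then $A$ is the mean label and $B=0$.
\item[(b)] If $t^{-1}\ll\tau\ll1$, they are given by Corollary~\ref{cor:explicit}(a), with one node for each fiber and the mean label of that fiber as its value.
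\item[(c)] If $\tau\to\infty$, they are the moments of $M^{-1}y$.
\end{enumerate}
\end{corollary}

Finally, the restriction on segments in Theorem 2(b) is necessary.

\begin{remark}\label{rem:parabola}
Let $L=1$, $d\ge2$, $\delta=0$ and $\tau=\infty$. Take the inputs $-e,0,e$, where $e\perp u$ is a unit vector, and the labels $0,1,0$. Then $t^2f_{NTK}(su)\to(s^2-1)/2$, locally uniformly in $s\in\R$.
\end{remark}

\section{Conclusion}

When the training set is far from the origin, a ReLU NTK predictor of any depth is described near the origin, to leading order, by a scalar $A$ and a $d$-dimensional vector $B$. We have computed these moments at every stage of training and bounded the error sharply. They govern both the curvature at the origin and the slopes at infinity away from the axis of translation. The quadratic of \cite{kim} should be replaced by the profile \eqref{eq:profile}, which is quadratic only in the sense of a Taylor approximation. On any ball, a fixed fraction of the nonlinear part of the predictor cannot be captured by a quadratic.

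Our results take the width to infinity before $t$, and they include the bias only through the augmented input. The constants depend on the training inputs. We do not treat finite width, biases in the deeper layers, or training sets that grow with $t$.

\clearpage
\appendix
\section{Proofs}

\subsection{The Three Scales of the NTK Gram Matrix}

We first record three properties of the kernel. Put $\psi(\theta)=k(\cos\theta)$ for $0\le\theta\le\pi$.

\smallskip\noindent\textit{Regularity in the angle.} The function $\psi$ extends analytically to a neighborhood of $[0,\pi]$, and
\begin{equation}\label{eq:cusp}
\psi(0)=1,\qquad\psi'(0)=-c .
\end{equation}
To see this, note that $\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. The right side is entire and has derivative $-(1-\theta/\pi)\sin\theta$. It therefore decreases strictly from $1$ to $0$ on $[0,\pi]$, and it equals $1-\theta^2\iota(\theta)/2$ with $\iota$ entire and $\iota(0)=1$. Hence $\Lambda(\theta)=\arccos\kappa_1(\cos\theta)$ maps $[0,\pi]$ into $[0,\pi/2]$ and is analytic on $(0,\pi]$. For small $\theta\ge0$ it equals $2\arcsin(\theta\sqrt{\iota(\theta)}/2)$. So it also extends analytically at $0$, with $\Lambda(0)=0$ and $\Lambda'(0)=1$.

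Let $\theta_\ell$ be the $\ell$-th iterate of $\Lambda$ at $\theta$, and let $\psi_\ell(\theta)=k_\ell(\cos\theta)$. Then \eqref{eq:rec} reads
\[
\psi_0=\cos\theta,\qquad\psi_\ell=\cos\theta_\ell+(1-\theta_{\ell-1}/\pi)\,\psi_{\ell-1}.
\]
By induction $\psi_\ell$ is analytic, $\psi_\ell(0)=\ell+1$ and $\psi_\ell'(0)=\psi_{\ell-1}'(0)-\ell/\pi$. Thus $\psi_L'(0)=-L(L+1)/(2\pi)$, which gives \eqref{eq:cusp}. It also follows that $\Theta$ is jointly analytic at every pair of linearly independent vectors.

\smallskip\noindent\textit{Positivity of the coefficients.} We have $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Both functions thus have nonnegative Taylor coefficients at $0$ with sum $1$. Consequently every $\rho_\ell$, $\kappa_0(\rho_\ell)$ and $k_\ell$ has nonnegative Taylor coefficients. By \eqref{eq:rec}, each coefficient of $k_\ell$ is at least half the corresponding coefficient of $k_{\ell-1}$. Since $k_1=\frac1\pi+\rho+\frac{3}{2\pi}\rho^2+\cdots$, we obtain
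\begin{equation}\label{eq:pos}
k(0)>0,\qquad k'(0)>0,\qquad k''(0)>0 .
\end{equation}

\smallskip\noindent\textit{Derivatives in the second argument.} Let $|Y|\ge1$, and suppose that the angle $\theta$ between $X$ and $Y$ lies in $(0,\pi)$. Write $\bar X=X/|X|$ and $\bar Y=Y/|Y|$. The vector $(\bar X\cdot\bar Y)\bar Y-\bar X$ has length $\sin\theta$, and its derivative in $Y$ is bounded. Its normalization $\nu$ therefore has derivative $O(1/\sin\theta)$. Differentiating $\cos\theta=\bar X\cdot\bar Y$ gives $\nabla_Y\theta=\nu/|Y|$. Hence
\begin{equation}\label{eq:grad}
\nabla_Y\Theta=|X|\big(\psi(\theta)\bar Y+\psi'(\theta)\nu\big),\qquad
|\nabla_Y\Theta|\le C|X|,\qquad
|\nabla_Y^2\Theta|\le\frac{C|X|}{\sin\theta}.
\end{equation}
At $X=\hat x$ and $Y=u$ we have $\sin\theta=r/|\hat x|$ and $\nu=-z/r$. Since $\psi'(\theta)=-k'(\cos\theta)\sin\theta$ and $B\perp u$, it follows that
\begin{equation}\label{eq:Fgrad}
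F_\xi(x)=A\,\Theta(\hat x,u)+B\cdot\nabla_Y\Theta(\hat x,u),\qquad
|F_\xi(x)|\le C(|A|+|B|)\,|\hat x|\le C|\xi|\,|\hat x| .
\end{equation}

\smallskip\noindent\textit{Expansion of the gram matrix.} For large $t$ we have $\hat x_i+tu=(t+s_i)(u+\zeta_i)$ with $t+s_i>0$, where
\begin{equation}\label{eq:zeta}
\zeta_i=\frac{z_i}{t+s_i}=\eps z_i-\eps^2s_iz_i+O(\eps^3).
\end{equation}
By homogeneity, $K=t^2RGR$ with $G_{ij}=\Theta(u+\zeta_i,u+\zeta_j)$. The angle $\theta_{ij}$ between $u+\zeta_i$ and $u+\zeta_j$ satisfies
\[
\tan\theta_{ij}=\frac{\sqrt{|\zeta_i-\zeta_j|^2+|\zeta_i\wedge\zeta_j|^2}}{1+\zeta_i\cdot\zeta_j},
\qquad|\zeta_i\wedge\zeta_j|\le|\zeta_i|\,|\zeta_i-\zeta_j| .
\]
So $\theta_{ij}=|\zeta_i-\zeta_j|+O(\eps^3)$. By \eqref{eq:zeta},
\[
\zeta_i-\zeta_j=\eps(p_i-p_j)-\eps^2(s_iz_i-s_jz_j)+O(\eps^3).
\]
Taking norms, separately for $p_i\ne p_j$ and for $p_i=p_j$, gives $\theta_{ij}=\eps D_{ij}-\eps^2N_{ij}+O(\eps^3)$ in both cases. Also $|u+\zeta_i|=1+\eps^2|z_i|^2/2+O(\eps^3)$. With \eqref{eq:cusp}, this yields
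\begin{equation}\label{eq:G}
G=J-c\eps D+\eps^2(cN+Q)+O(\eps^3),\qquad
Q_{ij}=\tfrac12\big(|z_i|^2+|z_j|^2+\psi''(0)D_{ij}^2\big).
\end{equation}
The entries of $J$, $D$ and $Q$ depend only on the fibers of $i$ and $j$, so these three matrices annihilate $E_2$. Moreover $J\Pi_1=0$ and $J\Pi_0=J$. Put $T=t^2W=\Pi_0+t\Pi_1+t^2\Pi_2$. Then \eqref{eq:G} gives
\begin{equation}\label{eq:GT}
GT=M+O(\eps).
\end{equation}

\smallskip\noindent\textit{Structure of $M$.} Write $M_{aa'}=\Pi_aM\Pi_{a'}$. From $M\Pi_0=J$ and $\Pi_2D=0$ we see that $M_{aa'}=0$ for $a>a'$. The diagonal blocks
\[
M_{00}=n\Pi_0,\qquad M_{11}=-c\,\Pi_1D\Pi_1,\qquad M_{22}=c\,\Pi_2N\Pi_2
\]
are symmetric. We claim that $M_{aa}$ is positive definite on $E_a$. Blocks of dimension zero are ignored throughout.

We use a classical theorem of Schoenberg (see \cite{micchelli}): if $v_i$ are distinct points of a Euclidean space and $w\ne0$ has sum zero, then $\sum_{i,j}w_iw_j|v_i-v_j|<0$. For $0\ne w\in E_1$, the sums of $w$ over the fibers add up to zero and are not all zero. Applying the theorem to the $m$ distinct values of $p_i$ gives $w^\top Dw<0$.

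Now let $0\ne w\in E_2$. When $i$ and $j$ range over two different fibers, $N_{ij}$ is a function of $i$ plus a function of $j$, so these pairs contribute nothing to $w^\top Nw$. Within one fiber the $s_i$ are distinct and $|z_i|$ is constant. By the same theorem, the contribution $-\sum_{i,j}|z_i|\,w_iw_j|s_i-s_j|$ of that fiber is positive unless $w$ vanishes on it. Hence $w^\top Nw>0$, and the claim follows.

\remgram*

\begin{proof}
By \eqref{eq:GT}, the $(a,a')$ block of the symmetric matrix $T^{1/2}GT^{1/2}$ is $t^{(a-a')/2}(M_{aa'}+O(\eps))$. This tends to zero for $a<a'$, and by symmetry the blocks with $a>a'$ tend to zero as well. So $T^{1/2}GT^{1/2}$ converges to the positive definite matrix $M_{00}+M_{11}+M_{22}$. For large $t$ we therefore have $C^{-1}W^{-1}\preceq t^2G\preceq CW^{-1}$. Since $K=R(t^2G)R$ and $R\to I$, the Courant--Fischer theorem shows that the ordered eigenvalues of $K$ are comparable to those of $W^{-1}=t^2\Pi_0+t\Pi_1+\Pi_2$.
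\end{proof}

\subsection{Proof of Lemma 1}

\lemflow*

\begin{proof}
Fix a finite $\tau$, and let $\|\cdot\|$ denote the supremum norm on $[0,\tau]$. We first show that if $h$ is continuous and
\begin{equation}\label{eq:forced}
W\dot\eta+(M+\delta W)\eta=h,\qquad\eta(0)=0,
\end{equation}
then
\begin{equation}\label{eq:stable}
\|\eta\|\le C_0\|h\|,
\end{equation}
where $C_0$ depends only on $M$. The $E_a$ component of \eqref{eq:forced} is
\[
t^{a-2}\dot\eta^{(a)}+(M_{aa}+\delta t^{a-2})\eta^{(a)}=h^{(a)}-\sum_{a'>a}M_{aa'}\eta^{(a')} .
\]
Let $\mu>0$ be the least eigenvalue of the diagonal blocks. These blocks are symmetric and $\delta\ge0$, so variation of constants gives
\[
\|\eta^{(a)}\|\le\Big(\int_0^\infty t^{2-a}e^{-\mu t^{2-a}\sigma}\,d\sigma\Big)\Big(\|h\|+|M|\sum_{a'>a}\|\eta^{(a')}\|\Big).
\]
The integral equals $1/\mu$. Applying this bound for $a=2,1,0$ in turn proves \eqref{eq:stable}. The choice $h=y$ gives $\|\xi\|\le C_0|y|$.

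Next, multiply \eqref{eq:flow} by $R$, and use $R\alpha=W\tilde\xi$ and $K=t^2RGR$:
\[
W\dot{\tilde\xi}=Ry-(R^2GT+\delta W)\tilde\xi .
\]
By \eqref{eq:GT}, the matrix $\Delta=R^2GT-M$ is $O(\eps)$. The difference $\eta=\tilde\xi-\xi$ solves \eqref{eq:forced} with $h=(R-I)y-\Delta\xi-\Delta\eta$. By \eqref{eq:stable},
\[
\|\eta\|\le C\eps|y|+C\eps\|\eta\| .
\]
For $t\ge t_0$ the last term can be absorbed, so $\|\eta\|\le C\eps|y|$. No constant depends on $\tau$ or $\delta$.

Both flows converge to their equilibria as $\tau\to\infty$. For \eqref{eq:flow} this follows from Remark 1. For \eqref{eq:reduced} it holds because $W^{-1}M+\delta I$ is block triangular with positive eigenvalues. The bounds therefore extend to $\tau=\infty$.
\end{proof}

\subsection{Proof of Lemma 2}

\lemmom*

\begin{proof}
Fix $x$, and put $h(\zeta)=\Theta(\hat x,u+\zeta)$ for $\zeta\in u^\perp\subset\R^{d+1}$. By homogeneity,
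\[
t\,f_\alpha(x)=\sum_i(t^2R\alpha)_i\,h(\zeta_i)=\sum_i(T\tilde\xi)_i\,h(\zeta_i).
\]
The vector $\tilde\xi^{(1)}$ has sum zero. The vector $\tilde\xi^{(2)}$ has sum zero on each fiber, and $z_i$ is constant on each fiber. Hence
\begin{equation}\label{eq:split}
t\,f_\alpha(x)=\sum_i\tilde\xi_i^{(0)}h(\zeta_i)
+\sum_i\tilde\xi_i^{(1)}\,\frac{h(\zeta_i)-h(0)}{\eps}
+\sum_i\tilde\xi_i^{(2)}\,\frac{h(\zeta_i)-h(\eps z_i)}{\eps^2}.
\end{equation}
Choose $C_1$ so that the ball $\mathcal B=\{\zeta\in u^\perp:|\zeta|\le C_1\eps\}$ contains every $\zeta_i$ and every $\eps z_i$ for $t\ge t_0$. Suppose that $h$ is smooth on $\mathcal B$, with first and second derivatives bounded by $H$. Then \eqref{eq:zeta} and Taylor's theorem give
\begin{align*}
h(\zeta_i)&=h(0)+O(\eps H),\\
\eps^{-1}\big(h(\zeta_i)-h(0)\big)&=\nabla h(0)\cdot z_i+O(\eps H),\\
\eps^{-2}\big(h(\zeta_i)-h(\eps z_i)\big)&=-s_i\,\nabla h(0)\cdot z_i+O(\eps H).
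\end{align*}
Substituting these in \eqref{eq:split}, and using \eqref{eq:moments} and \eqref{eq:Fgrad}, we obtain
\begin{equation}\label{eq:H}
|t\,f_\alpha(x)-F_{\tilde\xi}(x)|\le C\eps H|\tilde\xi| .
\end{equation}

Let $\sigma=r/|\hat x|\in(0,1]$ be the sine of the angle between $\hat x$ and $u$. Suppose first that $\sigma\ge2C_1\eps$. For $\zeta\in\mathcal B$, the angle between $u$ and $u+\zeta$ is at most $|\zeta|\le\sigma/2$. The sine of the angle between $\hat x$ and $u+\zeta$ is therefore at least $\sigma/2$. By \eqref{eq:grad} we may take $H=C|\hat x|/\sigma=C|\hat x|^2/r$, and \eqref{eq:H} is the required bound.

Suppose instead that $\sigma<2C_1\eps$. The function $h$ is continuous on $u^\perp$ and smooth except at one point at most. By \eqref{eq:grad} it is Lipschitz with constant $C|\hat x|$. Each sum in \eqref{eq:split} is thus $O(|\tilde\xi||\hat x|)$, and so is $F_{\tilde\xi}(x)$ by \eqref{eq:Fgrad}. In this case $|\hat x|\le2C_1\eps|\hat x|^2/r$, so the required bound holds again.

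Finally, $\sigma$ is bounded below on a closed ball $\Omega$. Hence $(x,\zeta)\mapsto\Theta(\hat x,u+\zeta)$ is smooth on a fixed neighborhood of $\Omega\times\{0\}$. For large $t$ we may differentiate \eqref{eq:split} up to $j$ times in $x$ and repeat the derivation of \eqref{eq:H} with the corresponding derivative in place of $h$. The bound $H$ is then a constant depending on $\Omega$ and $j$.
\end{proof}

\subsection{Proof of Theorem 1}

\thmmain*

\begin{proof}
The profile is linear in $\xi$, so
\[
t\,f_{NTK}-F_\xi=(t\,f_{NTK}-F_{\tilde\xi})+F_{\tilde\xi-\xi}.
\]
Lemma 1 gives $|\xi|+|\tilde\xi|\le C|y|$ and $|\tilde\xi-\xi|\le C\eps|y|$. Lemma 2 bounds the first term on the right. By \eqref{eq:Fgrad} and $r\le|\hat x|$, the second term is at most $C\eps|y||\hat x|^2/r$ in absolute value. This proves the global estimate. The estimate in $C^j(\Omega)$ follows in the same way, because $\Phi$ and $\Psi$ are smooth on $\R^d$.

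For sharpness, take $n=1$, $x_1=0$, $y=1$, $\delta=0$ and $\tau=\infty$. Then $F_\xi=\Phi$. With $e_{d+1}$ the last coordinate vector,
\[
t\,f_{NTK}(x)=\frac{\Theta(\hat x,u+\eps e_{d+1})}{1+\eps^2}=\Phi(x)+\eps\Psi(x)+O(\eps^2)
\]
for fixed $x$. By \eqref{eq:pos}, $\Psi(0)=k'(0)>0$.
\end{proof}

\subsection{Proof of Lemma 3}

\lemlimit*

\begin{proof}
We may assume that some $h_i$ is not identically zero. Choose a maximal subfamily whose Gram determinant is not identically zero. This determinant is analytic, so it is nonzero for all small $\eps\ne0$. By maximality, the subfamily spans the same space as the whole family for these $\eps$. Discard the other functions.

Suppose that the vectors $h_i(0)$ are linearly dependent. After reindexing, $\sum_iw_ih_i(0)=0$ with $w_1=1$. Replace $h_1(\eps)$ by $\eps^{-1}\sum_iw_ih_i(\eps)$. The new function is a convergent power series with coefficients in $\mathcal E$. The span is unchanged for $\eps\ne0$, and the Gram determinant is divided by $\eps^2$. The determinant remains analytic and originally vanished to finite order at $0$, so this step can be repeated only finitely often.

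We end with a family whose values $h_i(0)\in\mathcal E$ are linearly independent. Its Gram matrix is uniformly positive definite near $\eps=0$. The coordinates of $\phi_j$ in the basis $h_i(\eps_j)$ are therefore bounded. They converge along a subsequence, and then $\phi_j$ converges to a linear combination of the $h_i(0)$.
\end{proof}

\subsection{Proof of Theorem 2}

Put $h_i(\eps)(x)=\Theta(\hat x,u+\eps\hat x_i)$. By homogeneity, the functions $h_i(1/t)$ span $V_t$. Adjoin to this family the functions $1,x^1,\dots,x^d$ that span $\mathcal P_1$, regarded as constant in $\eps$. Let $\mathcal E$ be the span of all Taylor coefficients at $\eps=0$. Its elements are analytic on $\R^d$, since $\hat x$ is never parallel to $u$. We need the following fact.
\begin{equation}\label{eq:affine}
\text{If $\phi\in\mathcal E$ agrees with a polynomial on a set $\Omega$ as in (b), then $\phi$ is affine on $\Omega$.}
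\end{equation}

Each $\phi\in\mathcal E$ has the form $\phi(x)=\phi^*(\hat x)$, where $\phi^*$ is continuous and positively homogeneous of degree one on $\R^{d+1}\setminus\R u$. If $v\in\R^d$ is not parallel to $u$, then
\[
\phi(x+\lambda v)=|\lambda|\,\phi^*\big(\hat x/|\lambda|\pm v\big)=O(|\lambda|)\qquad\text{as }\lambda\to\pm\infty .
\]
If $\Omega$ is a segment, analyticity makes $\phi$ a polynomial on the whole line through $\Omega$, and this growth bound makes it affine there. If $\Omega$ is a ball, $\phi$ is a polynomial on $\R^d$. For $d\ge2$, a leading homogeneous part of degree at least two would vanish at every $v\notin\R u$, which is impossible.

For $d=1$, let $\theta\in(0,\pi)$ be the angle between $\hat x$ and $u$. For fixed $x$ and small $|\eps|$,
\[
h_i(\eps)(x)=|\hat x|\,|u+\eps\hat x_i|\;\psi\Big(\theta-\arctan\frac{\eps}{1+\eps s_i}\Big).
\]
Each Taylor coefficient is thus $|\hat x|$ times a fixed linear combination of derivatives of $\psi$ at $\theta$. These derivatives are bounded on $[0,\pi]$, so $\phi$ again grows at most linearly. This proves \eqref{eq:affine}.

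\thmrigid*

\begin{proof}
\textit{Part (a).} Write $B=(b,\beta)$ with $b\in\R^d$ and $b\perp u$, so that the profile is
\[
F=A\Phi+(b\cdot p+\beta)\Psi .
\]
Suppose $F$ is a polynomial on a nonempty open set. It is analytic and grows at most linearly by \eqref{eq:Fgrad}, so it is affine on $\R^d$.

We claim that $A\Phi+\beta\Psi$ is affine on the axis $\R u$ only if $A=\beta=0$. On the axis put $s=\cot\theta$, so that $A\Phi+\beta\Psi=(A\psi-\beta\psi')/\sin\theta$. If this is affine in $s$, then $A\psi-\beta\psi'$ is a combination of $\sin\theta$ and $\cos\theta$. With $\chi=\psi+\psi''$, it follows that $A\chi=\beta\chi'$ and $A\chi'=\beta\chi''$. If $(A,\beta)\ne(0,0)$, this forces
\begin{equation}\label{eq:chi}
\chi\chi''=(\chi')^2\qquad\text{on }[0,\pi].
\end{equation}
We test this identity at $\theta=\pi$. For $\theta=\pi-\omega$ with small $\omega\ge0$,
\[
\rho_1=\frac{\sin\omega-\omega\cos\omega}{\pi}=\frac{\omega^3}{3\pi}+O(\omega^5),\qquad
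k_1=\rho_1-\frac{\omega\cos\omega}{\pi}.
\]
Running the remaining $L-1$ steps of \eqref{eq:rec} gives
\[
(L+1)\psi=U(\rho_1)-Z(\rho_1)\,\frac{\omega\cos\omega}{\pi},\qquad
U=k_{L-1},\qquad Z=\prod_{\ell=0}^{L-2}\kappa_0\circ\rho_\ell,
\]
where the empty product is $1$. Write $U(\rho)=U_0+U_1\rho+\cdots$ and $Z(\rho)=Z_0+Z_1\rho+\cdots$. By \S A.1 these coefficients are nonnegative, and $Z_0>0$. Expanding,
\begin{align*}
(L+1)\psi&=U_0-\frac{Z_0}{\pi}\omega+\Big(\frac{Z_0}{2\pi}+\frac{U_1}{3\pi}\Big)\omega^3-\frac{Z_1}{3\pi^2}\omega^4+O(\omega^5),\\
(L+1)\chi&=U_0+\frac{2(Z_0+U_1)}{\pi}\omega-\frac{4Z_1}{\pi^2}\omega^2+O(\omega^3).
\end{align*}
So $\chi\chi''\le0<(\chi')^2$ at $\theta=\pi$. This contradicts \eqref{eq:chi} and proves the claim.

We now have $A=\beta=0$. If $b\ne0$, fix $p=b$. Since $\Psi(su+p)=\Psi((s/r)u)$, the function $s\mapsto F(su+p)=|b|^2\Psi((s/r)u)$ can be affine only if $\Psi$ is affine on the axis. The claim excludes this. Hence $(A,B)=(0,0)$, which proves the first assertion.

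For the second assertion, \eqref{eq:profile} gives
\begin{equation}\label{eq:jet}
F\big|_{s=0}=A\,k(0)\,r+k'(0)(b\cdot p+\beta),\qquad
\partial_sF\big|_{s=0}=A\,k'(0)+k''(0)\,\frac{b\cdot p+\beta}{r}.
\end{equation}
Expand $r$ and $1/r$ in powers of $|p|^2$. The Taylor terms of $F$ of total degree three or four and of degree at most one in $s$ are
\[
-\tfrac18A\,k(0)\,|p|^4,\qquad-\tfrac12k''(0)\,\beta\,s|p|^2,\qquad-\tfrac12k''(0)\,(b\cdot p)\,s|p|^2 .
\]
For $d\ge2$, \eqref{eq:pos} shows that they all vanish only if $(A,B)=(0,0)$.

\smallskip\textit{Part (b).} The function $h_i(\eps)(x)$ is jointly analytic near the compact set $\Omega\times\{0\}$. By the Cauchy estimates, its power series in $\eps$ converges absolutely in the supremum norm on $\Omega$ for small $|\eps|$. So Lemma 3 applies in $L^2(\Omega)$.

If (b) fails, there are $t_j\to\infty$ and $f_j\in V_{t_j}$ with $\dist(f_j,\mathcal P_q)<j^{-1}\dist(f_j,\mathcal P_1)$. Subtract from $f_j$ its orthogonal projection onto $\mathcal P_1$, and divide by the norm of the difference. The resulting functions $\phi_j$ have norm one, are orthogonal to $\mathcal P_1$, and satisfy $\dist(\phi_j,\mathcal P_q)\to0$. By Lemma 3, a subsequence converges to the restriction of some $\phi\in\mathcal E$. This limit is a polynomial on $\Omega$, so it is affine by \eqref{eq:affine}. But it has norm one and is orthogonal to $\mathcal P_1$, a contradiction.

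\smallskip\textit{Part (c).} Let $\mathcal H$ be the Hilbert space of power series $\sum_\gamma w_\gamma x^\gamma$ with finite squared norm $\sum_\gamma w_\gamma^2\varrho^{2|\gamma|}$, where $\gamma$ ranges over multi-indices. By joint analyticity at $(0,0)$, the coefficient of $x^\gamma\eps^l$ in $h_i(\eps)(x)$ is $O(\varrho_0^{-|\gamma|-l})$ for some $\varrho_0>0$. So Lemma 3 applies in $\mathcal H$ when $0<\varrho<\varrho_0$.

Suppose that the Hessians at the origin stay away from zero along a subsequence. Subtract from $f_j$ its Taylor polynomial of degree one. The norms of these differences in $\mathcal H$ are bounded below. After dividing by them, we obtain unit vectors $\phi_j$ in which each coefficient of degree other than two tends to zero. By Lemma 3, a subsequence converges in $\mathcal H$ to the Taylor series of some $\phi\in\mathcal E$. Then $\phi$ is a nonzero quadratic form near the origin, which contradicts \eqref{eq:affine}.
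\end{proof}

\subsection{Proofs of the Corollaries and Remark 2}

\begin{proof}[Proof of Corollary 1]
The equation $M\xi=y$ reads $A\one-cD\xi^{(1)}+cN\xi^{(2)}=y$.

In case (a), $E_2=0$. The equation is then the spline system with $w_0=A$ and $w_j=-c\,\xi_j^{(1)}$, and it has a unique solution because $M$ is invertible. Since $\xi^{(1)}$ has sum zero, $B=\sum_j\xi_j^{(1)}p_j=-c^{-1}\sum_jw_jp_j$.

In case (b), $E_1=0$. Put $\omega=\sum_js_j\xi_j^{(2)}$. Since $\xi^{(2)}$ has sum zero, the first and last equations are $A-c|z_1|\omega=y_1$ and $A+c|z_1|\omega=y_n$. Solving them and using $B=-\omega z_1$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary 2]
We have $y=t^qg_q(u)\one+O(t^{q-1})$ and $(M+\delta W)\one=(n+\delta t^{-2})\one$. By Lemma 1, $(M+\delta W)^{-1}$ is bounded uniformly in $t$. Hence $t^{-q}\xi=g_q(u)\one/n+O(1/t)$. The profile of $\one/n$ is $\Phi$, so the claim follows from Theorem 1.
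\end{proof}

\begin{proof}[Proof of Corollary 3]
The limit in $\lambda$ exists because $\Theta$ is homogeneous and continuous. Put $x=\lambda v$ in the global estimate of Theorem 1, divide by $\lambda$, and let $\lambda\to\infty$. Then $|\hat x|^2/(\lambda r)\to(1-(u\cdot v)^2)^{-1/2}$, and $F_\xi(\lambda v)/\lambda$ tends to the stated main term. The remaining assertions follow from \eqref{eq:pos} and \eqref{eq:jet}.
\end{proof}

\begin{proof}[Proof of Corollary 4]
Number the three cases by $l=0,1,2$. In case $l$ we have $t^{2-a}\tau\to\infty$ for $a\le l$, and $t^{2-a}\tau\to0$ for $a>l$. We may assume that $\tau$ is finite, since $\xi(\infty)=M^{-1}y$. Let $\xi_*$ solve $M\xi_*=(\Pi_0+\dots+\Pi_l)y$. By triangularity $\xi_*\in E_0\oplus\dots\oplus E_l$, and its moments are the ones stated. By Theorem 1 it suffices to show that $\eta=\xi-\xi_*$ tends to zero at time $\tau$. By Lemma 1, $\eta$ is uniformly bounded.

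We show by descending induction on $a$ that $\eta^{(a)}\to0$ uniformly on $[\vartheta\tau,\tau]$, for every fixed $\vartheta\in(0,1)$. For $a>l$, \eqref{eq:reduced} gives $|\eta^{(a)}|=|\xi^{(a)}|\le C|y|t^{2-a}\tau\to0$ on all of $[0,\tau]$. For $a\le l$,
\[
t^{a-2}\dot\eta^{(a)}+M_{aa}\eta^{(a)}=-\sum_{a'>a}M_{aa'}\eta^{(a')} .
\]
Variation of constants from time $\vartheta\tau/2$, with $\mu$ as in \S A.2, gives
\[
\sup_{[\vartheta\tau,\tau]}|\eta^{(a)}|\le C|y|\,e^{-\mu t^{2-a}\vartheta\tau/2}+C\sum_{a'>a}\ \sup_{[\vartheta\tau/2,\tau]}|\eta^{(a')}| .
\]
Both terms tend to zero, the second by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Remark 2]
Here every $s_i$ is zero, so $R=I$ and $N=0$. For $L=1$ we have $c=1/(2\pi)$ and $\psi''(0)=-1$, so $Q_{ij}=z_i\cdot z_j$ in \eqref{eq:G}. The vector $w=(1,-2,1)$ satisfies $Jw=Qw=0$ and $Dw=2y$. Thus $Kw=-(t/\pi)y+O(1/t)$, and $\alpha_*=-\pi w/t$ satisfies $K\alpha_*=y+O(t^{-2})$.

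The function $f_{NTK}-f_{\alpha_*}$ is the interpolant of the residual labels $y-K\alpha_*$. By Theorem 1 it is $O(t^{-3})$ on bounded sets. Hence, locally uniformly in $x$,
\[
t^2f_{NTK}(x)=-\frac{\pi}{\eps^2}\sum_{i=1}^3w_i\,\Theta(\hat x,u+\eps z_i)+O(\eps)
\;\longrightarrow\;-\pi\,\frac{d^2}{d\lambda^2}\Theta(\hat x,u+\lambda e)\Big|_{\lambda=0}.
\]
For $x=su$ we have $\hat x\perp e$, so
\[
\Theta(\hat x,u+\lambda e)=|\hat x|\sqrt{1+\lambda^2}\;k\!\left(\frac{s}{|\hat x|\sqrt{1+\lambda^2}}\right).
\]
Its second derivative at $\lambda=0$ is $\Phi(su)-s\Psi(su)$, which equals $(1-s^2)/(2\pi)$ by \eqref{eq:twolayer}. The limit is therefore $(s^2-1)/2$.
\end{proof}

\end{document}
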